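\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bhat}{\widehat{\mathcal{T}}}
\newcommand{\tstar}{\theta^*}
\newcommand{\tbar}{\overline{\theta}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\Est}{\texttt{Estimate}}
\newcommand{\Epoch}{\texttt{RunEpoch}}
\DeclareMathOperator{\med}{med}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.94\textwidth}{#1}}\end{center}}

\begin{document}

\begin{center}
{\bf\LARGE $Q$-learning with Markov inputs is exponentially hard}
\end{center}
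\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $\gamma$-discounted MDPs in which a small controlled state is
driven by an uncontrolled input process that can only be simulated. For
i.i.d.\ inputs, variance-reduced $Q$-learning has sample complexity
cubic in $H = 1/(1-\gamma)$. We prove that one step of memory rules out
every polynomial guarantee. There are problems with $O(H^2)$ states and
$O(H)$ actions, in which inputs two steps apart are independent, on which
any algorithm needs $2^{\lfloor H/2 \rfloor}$ samples to estimate the
optimal value to within a fifth of its range. We then bound the best
exponent $p^*$ for which accuracy $\epsilon$ costs $\epsilon^{-p^*}$
samples. With $A$ actions,
$p^* = (1+o(1)) \log\log A / \log(1/\gamma)$ as $A \to \infty$, and a
recursive form of variance-reduced $Q$-learning attains this value. For
every $A \geq 2$, our bounds on $p^*$ agree up to a factor $O(\log H)$.
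The same ideas show that multistage stochastic linear programming with
decision-independent randomness is PSPACE-hard to approximate.
\end{abstract}

\section{Introduction}

In many control problems, the state has two parts. The first responds to
the actions and takes few values, such as the stock in a warehouse or the
charge in a battery. The second is an \emph{input} that evolves on its
own, such as demand, weather or the history of a market. The input may be
of very high dimension, and is often available only through a simulator.
Such models are common in reinforcement learning~\cite{Mao19,Sin23,Wan24}
and in multistage stochastic programming~\cite{ShaNem05}.

When the inputs are i.i.d., the problem is a tabular Markov decision
process (MDP), and each simulated input supplies one empirical Bellman
operator. In this synchronous setting, Wainwright~\cite{Wai19} showed that
variance-reduced $Q$-learning reaches accuracy $\epsilon \leq 1$ from
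$H^3/\epsilon^2$ such operators, up to logarithmic factors. Here
$H = 1/(1-\gamma)$ is the discount complexity. The size of the input space
plays no role, and the number $D$ of state-action pairs enters through a
single factor $\log D$. That paper closes by asking what the method can do
beyond the tabular setting.

A natural next step is to keep the table and give the inputs memory. The
usual obstacles to efficient planning are then still absent. There are few
controlled states, and nothing has to be explored, since one input
trajectory reveals the outcome of every action sequence. Is the sample
complexity still polynomial in $(D,H,1/\epsilon)$? If not in general, is
it polynomial when the input mixes quickly? We answer both questions in
the negative, and we identify the rate that takes the place of the
polynomial one.

\paragraph{Related work and our contributions}
The tabular problem is well understood. Azar et al.~\cite{Aza13} found its
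minimax rate, and variance reduction attains this rate without storing a
model~\cite{Sid18,Wai19}. Later work has widened the range of
accuracies~\cite{Li20,Jin24,MF26} and given instance-dependent
bounds~\cite{Kha21}. Applied to the joint state of our problem, these
results scale linearly with the number of possible inputs.

For MDPs on arbitrary state spaces, Kearns et al.~\cite{Kea02} gave a
planner whose cost is independent of the number of states, together with a
lower bound exponential in $H$. Their hard instance hides a reward at one
leaf of an exponentially large tree of controlled states, so it says
nothing when $D$ is small. Beck et al.~\cite{Bec23} combined $Q$-learning
with multilevel Monte Carlo to obtain a cost polynomial in $1/\epsilon$
for fixed $H$; see also Meunier et al.~\cite{Meu25}. With $A$ actions, the
recursion of Beck et al.\ branches by a factor of order $A^2H^2$ at each
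level.

For uncontrolled inputs, the evidence has pointed both ways. Estimators of
nested expectations achieve nearly the Monte Carlo rate at any fixed
depth~\cite{Sye23,Sen26}, but their constants grow rapidly with the depth.
Shapiro and Nemirovski~\cite{ShaNem05} argued from the size of scenario
trees that multistage problems are intractable. On the other hand, Chen
and Goldberg~\cite{Che18} showed that for optimal stopping, any fixed
accuracy can be reached at a cost polynomial in the horizon, whatever the
input process.

This paper makes three contributions.
\begin{itemize}
\item Theorem~\ref{ThmLower} is a lower bound, exponential in $H$, that
  applies to all algorithms. It holds at constant relative accuracy, with
  $D$ polynomial in $H$, and for an input chain that mixes exactly in two
  steps. We are not aware of an earlier superpolynomial sample lower bound
  for MDPs with polynomially many controlled states. In particular, the
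  guarantee for optimal stopping does not extend to this class.
\item Theorem~\ref{ThmUpper} analyzes a recursive form of variance-reduced
  $Q$-learning that branches by a factor of order $\log A$ at each level.
  The two theorems determine the minimax exponent of $1/\epsilon$,
  including its leading constant, when $A$ is large. In all cases they
  determine it up to a factor $O(\log H)$.
\item Proposition~\ref{PropSpace} shows that the problem is PSPACE-hard
  when the simulator is given explicitly, and that so is multistage
  stochastic linear programming. Dyer and Stougie~\cite{Dye06} proved
  PSPACE-hardness for multistage programs whose probabilities depend on
  earlier decisions. Our result needs no such dependence.
\end{itemize}

Our lower bound combines the sum-check protocol of Lund et
al.~\cite{Lun92} with Shamir's secret sharing~\cite{Sha79}. The algebraic
step, Lemma~\ref{LemSecret}, is a variant of arguments used for
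reconstruction on trees~\cite{Mos01} and for polynomial
summation~\cite{Jum09,Chi17}. Interactive proofs have long been linked to
the computational hardness of stochastic optimization~\cite{Pap85,Con97}.
The new point is that a sum-check verifier is a small MDP driven by an
uncontrolled input, and that this input can be made to forget its past in
two steps. Our algorithm joins the epochs of Wainwright~\cite{Wai19}, the
multilevel recursion of Beck et al.~\cite{Bec23}, and the truncated updates
of Jin et al.~\cite{Jin24}.

Section~\ref{SecBack} sets up the model, and Section~\ref{SecMain} states
the results. Section~\ref{SecProofs} contains the proofs, with auxiliary
lemmas proved in the appendices.

\paragraph{Notation:}
The symbols $c, c', c_1$ stand for positive universal constants, and the
values of $c$ and $c'$ may differ between occurrences. Logarithms are
natural unless a base is shown. We write $\med$ for the entrywise median,
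and $\F_q$ for the field with $q$ elements.

\section{Background}
\label{SecBack}

\subsection{MDPs with inputs and their $Q$-functions}

An instance has a finite state space $\X$, a finite action space $\U$, and
a countable input space $\Z$ whose size is unrestricted. We write
$A = |\U| \geq 2$ and $D = |\X|\,|\U|$. The inputs form a Markov chain with
kernel $P$. Each input $z$ carries a \emph{table}, which consists of maps
$f_z : \X\times\U \to \X$ and $r_z : \X\times\U \to [0,1]$.

At each step, the controller sees the pair $(x,z)$ and chooses an action
$u$. The next input $z' \sim P(z,\cdot)$ is then drawn, the controller
receives the reward $r_{z'}(x,u)$, and the state moves to $f_{z'}(x,u)$.
Any other randomness in the transitions can be included in the input.
Rewards are discounted by $\gamma \in (0,1)$, so all values lie in $[0,H]$.

The table of $z$ defines an empirical Bellman operator on $\mathbb{R}^D$,
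\[
\Bhat_z(\theta)(x,u) := r_z(x,u) + \gamma \max_{u' \in \U}
\theta\big(f_z(x,u),u'\big),
\]
which is $\gamma$-contractive in the $\ell_\infty$-norm. The optimal
$Q$-function assigns a matrix $\tstar(z) \in \mathbb{R}^D$ to each input.
It is the unique bounded solution of
\begin{equation}
\label{EqnBellman}
\tstar(z) = \E_{z' \sim P(z,\cdot)}\, \Bhat_{z'}\big(\tstar(z')\big).
\end{equation}
The optimal value at a given initial pair $(x_0,z_0)$ is
$v^* := \max_u \tstar(z_0)(x_0,u)$.

\subsection{The sampling model}

The algorithm knows $\X$, $\U$, $\Z$ and $\gamma$. To obtain a
\emph{sample}, it names any input $z$, and receives an independent draw
$z' \sim P(z,\cdot)$ together with the entire table of $z'$. It may
randomize, choose its queries adaptively, and use unlimited computation.
We call it \emph{$\epsilon$-accurate} on a family of instances if, on each
of them, it estimates $v^*$ to within $\epsilon$ with probability at least
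$2/3$.

If the rows of $P$ are all equal, then $\tstar(z)$ does not depend on $z$.
In that case equation~\eqref{EqnBellman} is the tabular Bellman equation,
and our samples are the matrix samples of the synchronous
setting~\cite{Wai19}.

\subsection{The effective memory of the input}

To interpolate between i.i.d.\ and arbitrary inputs, we use a minorization
condition:
\begin{equation}
\label{EqnMinor}
P(z,\cdot) \geq \beta\, \nu(\cdot) \qquad \text{for all } z \in \Z.
\end{equation}
Here $\beta \geq 0$ is known, and $\nu$ is a distribution from which the
algorithm may draw at the cost of one sample. The main case is $\beta = 0$,
which places no restriction on $P$; we then take $\nu = P(z_0,\cdot)$.
Define
\[
\rho := \gamma(1-\beta) \qquad \text{and} \qquad
h := \frac{1}{\log(1/\rho)}.
\]
We assume throughout that $\rho \geq 1/2$. The \emph{effective memory} $h$
is then at least one, and is within constant factors of
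$\min\{H, 1/\beta\}$.

Fix $(\gamma,\beta,A)$. Call $p$ \emph{achievable} if there is a number
$C = C(\gamma,\beta,A,p)$ with the following property: for each
$\epsilon \in (0,1)$, some algorithm is $\epsilon$-accurate on all
instances with these parameters and uses at most $(CD)^C \epsilon^{-p}$
samples. The \emph{minimax exponent} $p^* = p^*(\gamma,\beta,A)$ is the
infimum of the achievable values. For i.i.d.\ inputs, the corresponding
exponent is $2$.

\section{Hardness and variance reduction with Markov inputs}
\label{SecMain}

We first explain the source of the difficulty and state the lower bound.
We then describe the algorithm and compare its guarantee with that bound.

\subsection{A thought experiment with hidden lines}

Suppose that each input determines a line $\phi(\xi) = s + a\xi$ over
$\F_q$. An optimal controller knows the instance, and hence the line. The
learning algorithm sees only a meaningless name. The next input announces
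a random nonzero \emph{challenge} $\xi$, and it hides a new random line
whose intercept is $\phi(\xi)$. After $T$ steps, the current intercept is
made public.

Let the state $x \in \F_q$ be a \emph{claim} about the current intercept.
The action $u$ is a slope, and the next claim is $x + u\xi$. The controller
wins if its final claim is right. From a right claim, it wins by always
playing the true slope. From a wrong claim, the line that it proposes meets
the true line in at most one point, so it wins with probability at most
$T/(q-1)$. For $q \gg T$, the optimal value therefore reveals whether the
first claim is right.

Now consider what the algorithm can learn. One point on a random line says
nothing about its intercept, so the algorithm must recover the intercepts
of two successors. Each of these needs two successors in turn. It learns
nothing until it has drawn $2^T$ samples.

Two refinements lead to our theorem. Polynomials of degree $d$ raise the
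factor $2$ to $d+1$, at the price of $q^d$ actions. Moreover, we can draw
each new polynomial independently of the past, and announce the offset that
converts a claim about the old one into a claim about the new one. The
input then has only one step of memory.

\subsection{Lower bounds}

\begin{theorem}
\label{ThmLower}
Let $q \geq 4$ be a power of two, and let $1 \leq d \leq q-2$ and
$T \geq 1$ be integers. Set
\[
\ell := \left\lceil \frac{d \log_2 q}{\lfloor \log_2 A \rfloor}
\right\rceil
\qquad \text{and} \qquad
\lambda := \rho^{\ell} \Big( 1 - \frac{d}{q-1} \Big).
\]
\begin{enumerate}
\item[(a)] There is a family of instances with $A$ actions and
  $2 + Tq + T(\ell-1)q^{d+1}$ states, in which
  condition~\eqref{EqnMinor} holds and all rows of $P^2$ are equal, with
  the following property. For any $\epsilon < \frac12 H \lambda^T$, no
  algorithm that uses fewer than $(d+1)^T$ samples is $\epsilon$-accurate
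  on the family.
\item[(b)] If $\ell = 1$ and $\beta = 0$, and the condition on $P^2$ is
  dropped, then the same conclusion holds with $q+2$ states.
\end{enumerate}
\end{theorem}

The condition on $P^2$ says that the input is exactly stationary after two
steps, from any starting point. Thus, bounding the mixing time by a
constant does not make the problem tractable.

\begin{corollary}[Constant relative accuracy]
\label{CorConstant}
Let $\beta = 0$, and consider only instances in which all rows of $P^2$ are
equal. Any $(H/5)$-accurate algorithm needs
\begin{enumerate}
\item[(a)] at least $2^{\lfloor H/2 \rfloor}$ samples on instances with at
  most $4H^2+2$ states and $8H$ actions;
\item[(b)] at least $2^{\lfloor H/(2\log_2 (8H)) \rfloor}$ samples on
  instances with at most $cH^3$ states and two actions.
\end{enumerate}
\end{corollary}

Acting well is essentially as hard as estimating. The instances in part (a)
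are absorbed within $H/2$ steps. If a planner induces an $(H/10)$-optimal
policy, then a constant number of its rollouts gives an $(H/5)$-accurate
estimate. For large $H$, the planner must therefore use at least
$c\,2^{H/2}/H$ samples for some decision.

Theorem~\ref{ThmLower}(b) covers tables of fixed size. Taking $d = 1$ and
$T \to \infty$ shows that, with $q+2$ states and $q$ actions, the exponent
of $1/\epsilon$ is at least $c\min\{q,H\}$. Hence there is no guarantee of
the form $F(D,H)\,\epsilon^{-c}$ with a universal exponent, however quickly
the function $F$ grows.

\subsection{A recursive form of variance reduction}

With Markov inputs, the recentering point is a function on $\Z$ and cannot
be stored. We store only the part that is seen through $\nu$, and we
recompute the rest on demand. Fix $\kappa \in (0,1/2]$, and define
\begin{equation}
\label{EqnParams}
\alpha := \rho^{1-\kappa}, \qquad b_k := H\alpha^k, \qquad
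\Delta_k := b_{k-1} - b_k, \qquad
B := \big\lceil c_1 \kappa^{-2} \log(2A) \big\rceil,
\end{equation}
where $c_1$ is a sufficiently large universal constant.

\subsubsection{The basic variance-reduced update}

Given a recentering matrix $\tbar \in [0,H]^D$, define the operator
\begin{equation}
\label{EqnJ}
(\mathcal{J}\theta)(z) := \beta\tbar + \sum_{z'}
\big\{ P(z,z') - \beta\nu(z') \big\}\, \Bhat_{z'}\big(\theta(z')\big).
\end{equation}
The weights are non-negative and sum to $1-\beta$. Hence $\mathcal{J}$ is
$\rho$-contractive in the supremum norm over $(z,x,u)$, and it preserves
the range $[0,H]$. The following function estimates its fixed point $\that$
at one input. All draws and all recursive calls use fresh randomness.

\algbox{{\bf Function $\Est(z,k;\tbar)$}\\
If $k = 0$, return the zero matrix. Otherwise:
\begin{enumerate}
\item[(1)] For $i = 0,\ldots,k-1$, draw $8^{k-i}B$ inputs from
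  $P(z,\cdot)$, and as many from $\nu$. For each draw $z'$, compute
  \[
  W_i = \Bhat_{z'}\big(\Est(z',i;\tbar)\big)
      - \Bhat_{z'}\big(\Est(z',i-1;\tbar)\big),
  \]
  omitting the second term when $i = 0$. Let $G_i$ be the average of $W_i$
  over the draws from $P(z,\cdot)$, minus $\beta$ times its average over
  the draws from $\nu$.
\item[(2)] Set $\theta_0 = 0$. For $j = 1,\ldots,k$, compute
  \[
  Y_j = \beta\tbar + G_0 + \cdots + G_{j-1}, \qquad
  \theta_j = \med\{\theta_{j-1} - \Delta_j,\; Y_j,\;
                   \theta_{j-1} + \Delta_j\}.
  \]
\end{enumerate}
{\bf Output:} $\theta_k$.}

Step (1) applies one empirical operator at two points, as in the tabular
method. The median in step (2) keeps successive estimates within about
$b_k/h$ of each other, although their errors may be of order $b_k$. For
this reason, the batch size $B$ need not grow with the horizon.

\subsubsection{A single epoch}

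Given a depth $K$ and an odd integer $J$, the function $\Epoch(z;\tbar)$
makes $J$ independent calls to $\Est(z,K;\tbar)$. It returns their
entrywise median, projected onto $[0,H]^D$.

\subsubsection{Overall algorithm}

Adjoin to $\Z$ an artificial input $\circ$ with $P(\circ,\cdot) = \nu$.
Given $\epsilon \in (0,H]$ and $\delta \in (0,1)$, set
\[
R := 2(1+\beta H), \qquad M := \lceil R \log(2H/\epsilon) \rceil .
\]
Let $K$ be the least integer with $b_K \leq \epsilon/(6R)$, and let $J$ be
the least odd integer with $J \geq 8\log(MD/\delta)$.

\algbox{{\bf Algorithm: Variance-reduced $Q$-learning with Markov inputs}
\begin{enumerate}
\item[(1)] Set $\tbar_0 = 0$.
\item[(2)] For $m = 1,\ldots,M-1$, set
  $\tbar_m = \Epoch(\circ\,;\tbar_{m-1})$.
\end{enumerate}
{\bf Output:} $\tbar_M = \Epoch(z_0;\tbar_{M-1})$.}

When $\beta = 0$, the matrix $\tbar$ has no effect, and only the last epoch
is needed.

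\subsection{Theoretical guarantees}

\begin{theorem}
\label{ThmUpper}
On any instance satisfying condition~\eqref{EqnMinor}, we have
$\|\tbar_M - \tstar(z_0)\|_\infty \leq \epsilon$ with probability at least
$1-\delta$. The number of samples used is at most
\[
MJ \left( \frac{12 R H}{\epsilon} \right)^{p_\kappa},
\qquad \text{where} \quad
p_\kappa := \frac{h \log(128 B)}{1-\kappa}.
\]
\end{theorem}

For fixed $A$ and fixed $\beta > 0$, this bound is polynomial in $H$ and
$1/\epsilon$, and logarithmic in $D$. One-step minorization thus restores
tractability, whereas exact mixing in two steps does not.

\subsubsection{The minimax exponent}

\begin{corollary}
\label{CorExponent}
For every $A \geq 2$, we have
\begin{equation}
\label{EqnAllA}
c\, h \log\Big( 1 + \frac{\log A}{\log(2h)} \Big)
\;\leq\; p^* \;\leq\; c' h \log(1 + \log A).
\end{equation}
For every $A \geq 2^{11}$, we have
\begin{equation}
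\label{EqnLargeA}
\Big| \frac{p^*}{h} - \log\log A \Big| \;\leq\; c \log\log(h \log A).
\end{equation}
\end{corollary}

The two sides of the bound~\eqref{EqnAllA} differ by a factor of at most
$c\log(2h)$, and by a constant factor once $\log A \geq \log^2(2h)$. The
bound~\eqref{EqnLargeA} gives $p^* = (1+o(1))\,h\log\log A$ whenever
$\log\log A / \log\log(3h) \to \infty$. To interpret this rate, note that
\[
\epsilon^{-h \log\log A} = (\log A)^{h \log(1/\epsilon)} .
\]
With i.i.d.\ inputs, the logarithmic cost of a union bound is paid once.
With Markov inputs, it must be paid again at every step of the effective
horizon $h\log(1/\epsilon)$.

\subsubsection{Explicitly described inputs}

The instances of Theorem~\ref{ThmLower} hide information in the simulator.
The next result shows that access to its code does not remove the
difficulty. Here we make no claim about mixing.

\begin{proposition}
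\label{PropSpace}
The following promise problems are PSPACE-hard.
\begin{enumerate}
\item[(a)] We are given $\X$ and $\U$ as lists, $H$ in unary, an initial
  pair, and Boolean circuits that generate the next input from fair coins
  and compute its table. Decide whether $v^* \geq 2H/3$ or $v^* \leq H/3$.
\item[(b)] We are given a multistage stochastic linear program, with the
  number of stages part of the input, whose only random data are
  independent fair bits in the right-hand sides. Decide whether its maximal
  expected value equals $1$ or is at most $1/3$.
\end{enumerate}
\end{proposition}

\section{Proofs}
\label{SecProofs}

\subsection{Proof of Theorem~\ref{ThmLower}}

\subsubsection{High-level roadmap}

We construct a random instance that contains a secret $s \in \{0,1\}$. We
show that the two values of $s$ lead to optimal values at least
$H\lambda^T$ apart. We then show that fewer than $(d+1)^T$ samples have
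almost the same distribution under both. Time is divided into $T$
\emph{rounds} of $\ell$ steps each, and we write $L = T\ell$. We say that
step $t \in \{0,\ldots,L-1\}$ \emph{ends a round} if $\ell$ divides $t+1$.

\subsubsection{The construction}

\paragraph{Keys.}
Let $\mathcal{P}$ be the set of polynomials over $\F_q$ of degree at most
$d$. Take a set of $n$ \emph{keys}, where $n$ will be chosen large. For
each key $w$ and each $t \in \{0,\ldots,L-1\}$, draw $\phi_{w,t}$
independently and uniformly from $\mathcal{P}$. Set $\phi_{w,L} = 0$.

\paragraph{Inputs.}
The inputs are a symbol $\dagger$ and all triples $(w,\xi,w')$, where $w$
and $w'$ are keys and $\xi \in \F_q \setminus \{0\}$. From any input, the
chain moves to $\dagger$ with probability $\beta$. Otherwise it moves from
$\dagger$ to a uniformly random triple, and from $(w,\xi,w')$ to
$(w',\xi',w'')$ with $\xi'$ and $w''$ independent and uniform.
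Condition~\eqref{EqnMinor} holds with $\nu$ the point mass at $\dagger$.

After one step, the input is either $\dagger$ or a triple whose last key is
uniform. After two steps, it is therefore $\dagger$ with probability
$\beta$, and otherwise a uniform triple. Thus all rows of $P^2$ are equal.

The triples are presented to the algorithm under the \emph{names}
$1,\ldots,n^2(q-1)$, assigned by a uniformly random bijection. The initial
input $z_0$ is the triple named $1$. Let $w_0$ be its last key, and define
the secret $s := \phi_{w_0,0}(0)$. Our two priors are obtained by
conditioning on $s = 0$ and on $s = 1$, and the family consists of the
instances in their supports.

\paragraph{Actions.}
The polynomials in $\mathcal{P}$ with zero constant term form a vector
space $\mathcal{P}_0$ of dimension $d\log_2 q$ over $\F_2$. Split a basis
into $\ell$ groups, each of size at most $\lfloor \log_2 A \rfloor$. For
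$i = 0,\ldots,\ell-1$, let $\chi_i$ map $\U$ onto the span of group $i$.
Every element of $\mathcal{P}_0$ then has the form
$\chi_0(u_0) + \cdots + \chi_{\ell-1}(u_{\ell-1})$.

\paragraph{States and tables.}
The states are $\win$, $\lose$, and the pairs $(t,g)$ with $0 \leq t < L$
and $g \in \mathcal{P}$, where $g$ must be a constant when $\ell$ divides
$t$. This gives the stated number of states. The initial state is
$x_0 = (0,0)$. The states $\win$ and $\lose$ are absorbing. The reward is
$1$ in $\win$ and $0$ elsewhere. The table of $\dagger$ sends every pair
$(t,g)$ to $\lose$.

To define the table of $(w,\xi,w')$ at the state $(t,g)$ and action $u$,
form the \emph{error polynomial}
\[
e := g + \chi_{t \bmod \ell}(u) - \phi_{w,t}.
\]
The next state is
\begin{equation}
\label{EqnTable}
\begin{cases}
\big(t+1,\; \phi_{w',t+1} + e\big)
  & \text{if step $t$ does not end a round,}\\
\big(t+1,\; \phi_{w',t+1}(0) + e(\xi)\big)
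  & \text{if step $t$ ends a round and $t+1 < L$,}\\
\win \text{ if } e(\xi) = 0, \text{ and } \lose \text{ otherwise}
  & \text{if } t+1 = L.
\end{cases}
\end{equation}
The whole table is a function of $\xi$ and of the \emph{masks}
$\omega_0,\ldots,\omega_{L-1}$, defined by
\begin{equation}
\label{EqnMask}
\omega_t :=
\begin{cases}
\phi_{w',t+1} - \phi_{w,t} & \text{if step $t$ does not end a round,}\\
\phi_{w',t+1}(0) - \phi_{w,t}(\xi) & \text{if step $t$ ends a round.}
\end{cases}
\end{equation}

\subsubsection{Separation of the optimal values}

Fix an instance, and follow a trajectory on which $\dagger$ has not
occurred. At time $t < L$, the state is some pair $(t,g)$. Let $w$ be the
last key of the current input. The next triple begins with $w$, so the
error polynomial of step $t$ is determined before the next challenge is
drawn. At the start of a round, call the claim \emph{right} if
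$g - \phi_{w,t} \in \mathcal{P}_0$, and \emph{wrong} otherwise.

By the first case of equation~\eqref{EqnTable}, the error polynomial at the
last step of a round equals the initial difference $g - \phi_{w,t}$ plus
the sum of the terms $\chi_i(u_i)$ played during the round. By the other
two cases, the next claim is right if and only if this polynomial vanishes
at the challenge. In the final round, the same event decides whether the
controller wins.

If $s = 0$, the first claim is right. In every round, the controller can
make the last error polynomial zero. It therefore reaches $\win$ at time
$L$ unless $\dagger$ occurs, and so
\[
v^* = (1-\beta)^L \gamma^L H = \rho^L H.
\]

If $s = 1$, the first claim is wrong. In a round that starts with a wrong
claim, the last error polynomial has a nonzero constant term under any
policy, and so it has at most $d$ roots. Conditionally on the past, the
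round avoids $\dagger$ and draws a challenge that is not a root with
probability at least $(1-\beta)^\ell (1 - \frac{d}{q-1})$. The probability
of winning is therefore at most
$(1-\beta)^L \{ 1 - (1 - \frac{d}{q-1})^T \}$, which gives
\begin{equation}
\label{EqnGap}
v^* \leq \rho^L H - \lambda^T H.
\end{equation}

\subsubsection{The samples do not reveal the secret}

Consider an algorithm that uses at most $N < (d+1)^T$ samples. Whenever it
names or receives a triple, we reveal the challenge and all masks of that
triple. This can only help it. The \emph{transcript} is the list of queries
and responses, including these data.

We compare this interaction with an \emph{ideal experiment} in which keys
never collide. In that experiment, a name mentioned for the first time
stands for a triple with two new keys. This applies in particular to $z_0$.
A query returns $\dagger$ with probability $\beta$. Otherwise it returns a
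new triple under a uniformly random unused name. The first key of this
triple is the last key of the queried triple, or a new key if $\dagger$ was
queried, and its last key is new. All challenges are independent and
uniform. New keys carry independent uniform polynomials, except that
$\phi_{w_0,0}(0) = s$.

\begin{lemma}
\label{LemCouple}
Let $n \geq 10N$. For each $s \in \{0,1\}$, the laws of the transcript in
the real and ideal experiments are within $cN^2/n$ in total variation.
\end{lemma}

In the ideal experiment, view keys as vertices and triples as directed
edges labeled by their challenges. They form a forest whose edges point
away from the roots. Each sample adds at most one descendant of $w_0$.

\begin{lemma}
\label{LemSecret}
Consider such a forest in which $w_0$ has fewer than $(d+1)^T$ descendants
at distance $L$. Then there are polynomials $\zeta_{w,t} \in \mathcal{P}$,
with $\zeta_{w,L} = 0$ and $\zeta_{w_0,0}(0) = 1$, such that all masks on
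all edges vanish when $\phi$ is replaced by $\zeta$ in
equation~\eqref{EqnMask}.
\end{lemma}

\noindent Both lemmas are proved in Appendix~\ref{AppLower}.

\subsubsection{Putting together the pieces}

Fix the internal randomness of the algorithm, and fix a transcript of the
ideal experiment that is consistent with its choices. The transcript
determines the forest. Its probability is a product of two factors. The
first accounts for the names, the challenges and the occurrences of
$\dagger$, and does not depend on $s$. The second is the probability that
the masks on this fixed forest take the recorded values.

The masks are linear in $\phi$. By Lemma~\ref{LemSecret}, the map
$\phi \mapsto \phi + \zeta$ is a bijection from the assignments with
$s = 0$ to those with $s = 1$, and it preserves every mask. Hence the
second factor does not depend on $s$ either. The ideal transcript thus has
the same law under both secrets.

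By Lemma~\ref{LemCouple}, for $n$ large the two laws of the real transcript
are within $1/10$ in total variation. On the other hand, suppose that the
algorithm were $\epsilon$-accurate with $\epsilon < \frac12 H\lambda^T$. By
the bound~\eqref{EqnGap}, it would identify $s$ with probability at least
$2/3$ under each prior. This requires a total variation distance of at
least $1/3$, and the contradiction proves part (a).

For part (b), move the counter from the state into the input. The states
are now $\F_q \cup \{\win,\lose\}$. The inputs are pairs $(t,z)$ with
$0 \leq t \leq L$, and $(t,z)$ moves to $(\min\{t+1,L\},z')$ with
$z' \sim P(z,\cdot)$. The table of $(t+1,z')$ is the part of the table of
$z'$ that acts on states with counter $t$. The optimal value from the claim
$0$ and the input $(0,z_0)$ is unchanged. A sample from the new instance
can be computed from one sample of the old one, so part (a) applies. \qed

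\subsection{Proof of Corollary~\ref{CorConstant}}

Take $d = 1$, and let $q$ be the power of two in $[4H,8H)$. For part (a),
take $A = q$, so that $\ell = 1$, and take $T = \lfloor H/2 \rfloor$. For
part (b), take $A = 2$, so that $\ell = \log_2 q$, and take
$T = \lfloor H/(2\log_2(8H)) \rfloor$; the claim is trivial if $T = 0$. In
both cases $T\ell \leq H/2$, which gives the stated numbers of states.
Bernoulli's inequality yields
\[
\lambda^T \geq \Big(1 - \frac{T\ell}{H}\Big)\Big(1 - \frac{T}{q-1}\Big)
\geq \frac12 \cdot \frac56 > \frac25,
\]
so Theorem~\ref{ThmLower}(a) applies with $\epsilon = H/5$. \qed

\subsection{Proof of Theorem~\ref{ThmUpper}}

\subsubsection{Analysis of the basic update}

Fix $\tbar \in [0,H]^D$, and let $\Theta_k(z)$ denote the random output of
$\Est(z,k;\tbar)$. The expectations of the terms $G_i$ telescope, so that
\begin{equation}
\label{EqnMean}
y_j(z) := \E Y_j = \beta\tbar + \sum_{z'}
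\big\{ P(z,z') - \beta\nu(z') \big\}\,
\E\, \Bhat_{z'}\big(\Theta_{j-1}(z')\big).
\end{equation}
This matrix is the same for every depth $k \geq j$. We may therefore define
a single deterministic sequence by $\mu_0(z) = 0$ and
\[
\mu_j(z) := \med\{\mu_{j-1}(z) - \Delta_j,\; y_j(z),\;
                  \mu_{j-1}(z) + \Delta_j\}.
\]
We measure the fluctuations around this sequence by
\[
E_k(z,x) := \max_{u \in \U} \big| \Theta_k(z)(x,u) - \mu_k(z)(x,u) \big|,
\]
using the sub-Gaussian norm
$\|X\|_{\psi_2} := \inf\{a > 0 : \E e^{X^2/a^2} \leq 2\}$.

\begin{lemma}
\label{LemUpdate}
Let $\sigma_k := (1-\rho)b_k$. For all $k \geq 0$, all inputs $z$ and all
states $x$,
\[
\text{(i)} \;\; \|\mu_k(z) - \that(z)\|_\infty \leq b_k,
\qquad \text{and} \qquad
\text{(ii)} \;\; \|E_k(z,x)\|_{\psi_2} \leq \kappa\sigma_k .
\]
\end{lemma}

\noindent The proof is in Appendix~\ref{AppUpper}.

Part (ii) implies that $\E E_K(z,x) \leq b_K/2$. By part (i) and Markov's
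inequality, each entry of $\Theta_K(z)$ is within
$3b_K \leq \epsilon/(2R)$ of the corresponding entry of $\that(z)$, with
probability at least $3/4$. By Hoeffding's inequality, the median of $J$
copies violates this bound with probability at most
$e^{-J/8} \leq \delta/(MD)$. Projection onto $[0,H]^D$ cannot increase the
error. A union bound over the entries gives
\begin{equation}
\label{EqnEpoch}
\|\Epoch(z;\tbar) - \that(z)\|_\infty \leq \frac{\epsilon}{2R}
\qquad \text{with probability at least } 1 - \frac{\delta}{M}.
\end{equation}

\subsubsection{Contraction over epochs}

The Bellman equation at $\circ$ reads
$\tstar(\circ) = \sum_{z'} \nu(z') \Bhat_{z'}(\tstar(z'))$. Hence $\tstar$
is the fixed point of the operator~\eqref{EqnJ} when
$\tbar = \tstar(\circ)$. For a general $\tbar$, the $\rho$-contractivity of
$\mathcal{J}$ gives
\[
\sup_z \|\that(z) - \tstar(z)\|_\infty \leq \frac{\beta}{1-\rho}\,
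\|\tbar - \tstar(\circ)\|_\infty .
\]
Since $\rho \geq 1/2$ forces $\beta \leq 1/2$, we have
\[
1 - \frac{\beta}{1-\rho}
= \frac{(1-\gamma)(1-\beta)}{1 - \gamma + \gamma\beta} \geq \frac1R .
\]
Let $\epsilon_m := \|\tbar_m - \tstar(\circ)\|_\infty$ for $m < M$, and let
$\epsilon_M := \|\tbar_M - \tstar(z_0)\|_\infty$. Apply the
bound~\eqref{EqnEpoch} in each epoch, conditionally on the earlier ones.
With probability at least $1-\delta$, we obtain
$\epsilon_m \leq (1 - 1/R)\epsilon_{m-1} + \epsilon/(2R)$ for all
$m \leq M$. Since $\epsilon_0 \leq H$, it follows that
$\epsilon_M \leq He^{-M/R} + \epsilon/2 \leq \epsilon$.

\subsubsection{Total number of samples used}

Let $C_k$ be the number of samples used by a call of depth $k$, with
$C_0 = C_{-1} = 0$, and set $\Lambda = 128B$. We claim that
$1 + C_k \leq \Lambda^k$. This holds for $k = 0$. If it holds at all depths
below $k \geq 1$, then
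\[
C_k = \sum_{i=0}^{k-1} 2B\, 8^{k-i} (1 + C_i + C_{i-1})
\leq 4B\Lambda^k \sum_{j \geq 1} (8/\Lambda)^j
\leq 64 B \Lambda^{k-1} = \tfrac12 \Lambda^k ,
\]
which proves the claim. By the minimality of $K$ and the bound
$\alpha \geq 1/2$, we have $b_K > \epsilon/(12R)$. Since
$\Lambda = \alpha^{-p_\kappa}$, we conclude that
$\Lambda^K = (H/b_K)^{p_\kappa} \leq (12RH/\epsilon)^{p_\kappa}$. The
algorithm makes $MJ$ calls of depth $K$. \qed

\subsection{Proof of Corollary~\ref{CorExponent}}

The factor $MJ$ in Theorem~\ref{ThmUpper} is polylogarithmic in $D$ and
$1/\epsilon$, so $p^* \leq p_\kappa$. The choice $\kappa = 1/2$ gives the
upper bound in~\eqref{EqnAllA}. For $A \geq 2^{11}$, the choice
$\kappa = 1/\log\log A$ is allowed. It gives
$p^*/h \leq \log\log A + 2\log\log\log A + c$, and hence one side of the
bound~\eqref{EqnLargeA}.

For the lower bounds, fix $(q,d)$ in Theorem~\ref{ThmLower}(a), set
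$\epsilon = H\lambda^T/3$, and let $T \to \infty$. The size $D$ grows only
linearly in $T$. Therefore
\begin{equation}
\label{EqnMaster}
p^* \geq \frac{\log(d+1)}{\log(1/\lambda)}
\geq \frac{\log(d+1)}{\ell/h + d/(q-1-d)} .
\end{equation}
Write $a = \lfloor \log_2 A \rfloor$.

To prove the bound~\eqref{EqnAllA}, let $a' = \lceil \log_2(8h) \rceil$ and
$y = a/a'$. Take $d = \max\{1, \lfloor \sqrt{y} \rfloor\}$ and
$q = 2^{da'}$. Then $q \geq 8hd$, so that $d/(q-1-d) \leq 1/h$. If $y < 1$,
then $\ell \leq 2/y$, and the bound~\eqref{EqnMaster} gives
$p^* \geq hy(\log 2)/3$. If $y \geq 1$, then $\ell = 1$ and
$(d+1)^2 \geq \max\{4,y\}$, so that $p^* \geq \frac{h}{8}\log(1+y)$. In
both cases $p^* \geq ch\log(1+y)$. The claim follows because
$y \geq c\log A/\log(2h)$.

To complete the proof of the bound~\eqref{EqnLargeA}, take instead
$a' = \lceil \log_2(8ha^2) \rceil$. If $a \geq a'$, choose $q = 2^{a'}$ and
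$d = \lfloor a/a' \rfloor$. Then $\ell = 1$ and $d/(q-1-d) \leq 1/(ha)$,
whence
\[
\frac{p^*}{h} \geq \frac{\log(a/a')}{1 + 1/a} \geq \log a - \log a' - 1 .
\]
If $a < a'$, the right-hand side is negative, and the same bound on $p^*/h$
is trivial. Finally, $\log a \geq \log\log A - c$ and
$\log a' \leq c\log\log(h\log A)$. \qed

\subsection{Proof of Proposition~\ref{PropSpace}}

Deciding a quantified 3-CNF formula is PSPACE-complete. We may assume that
each variable occurs at most three times. To arrange this, replace its
occurrences by new innermost existential variables, and join these to the
original variable by a cycle of implications. The usual arithmetization of
the clauses then has degree at most three in each variable.

We use Shen's version~\cite{She92} of Shamir's protocol~\cite{Sha92}. For
such a formula and any finite field $\F_q$, it has a polynomial number $T$
of rounds, independent of $q$, and it takes the following form. The
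verifier holds a claim $x \in \F_q$, initially $1$. In round $t$, the
prover sends a univariate polynomial $g$ of degree at most three. The
verifier performs a polynomial-time test that depends only on the formula,
$x$, $g$ and the earlier challenges. It then draws a uniform public
challenge $\xi_t \in \F_q$ and replaces $x$ by $g(\xi_t)$. After round $T$,
it compares $x$ with a value computed in polynomial time from the formula
and the challenges. If the formula is true, some prover passes all the
tests with probability one. If it is false, every prover passes with
probability at most $3T/q$.

Let $q$ be the power of two in $[9T,18T)$. The input is the list of
challenges so far, frozen after $T$ steps. The states are the $q$ claims
together with $\win$ and $\lose$, and the actions are the $q^4$
polynomials. The tables carry out the verifier's update. They lead to
$\lose$ when a test fails, and to $\win$ when the final comparison
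succeeds. As before, the reward is $1$ in $\win$ and $0$ elsewhere.
Policies are exactly provers. With $H = 3T$, a true formula gives
$v^* = \gamma^T H \geq 2H/3$, and a false formula gives $v^* \leq H/3$.
This proves part (a).

For part (b), we write the probability of winning as a linear program with
stages $0,\ldots,T$. At stage $t \geq 1$, equality constraints set some
variables to the $\log_2 q$ random bits of $\xi_t$, and copy all earlier
bits from stage $t-1$. A circuit on these bits computes the indicator
$I_t(x,u,x')$ that the current table sends $(x,u)$ to $x'$. We encode each
negation gate by $o = 1 - i$, and each conjunction gate by
$0 \leq o \leq i$, $o \leq i'$ and $o \geq i + i' - 1$. These linear
constraints force every gate to take its Boolean value.

Now add non-negative variables $y_t(x,u)$ and $y_t(x,u,x')$. Require
$\sum_u y_0(x,u)$ to equal $1$ at the initial claim and $0$ elsewhere, and
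for $t \geq 1$ impose
\begin{gather*}
y_t(x,u,x') \leq I_t(x,u,x'), \qquad
\sum_{x'} y_t(x,u,x') = y_{t-1}(x,u), \\
\sum_{u'} y_t(x',u') = \sum_{x,u} y_t(x,u,x').
\end{gather*}
The objective is to maximize $\E \sum_u y_T(\win,u)$. Any policy yields a
feasible non-anticipative solution, in which $y_t$ is the law of the state
and action given $\xi_1,\ldots,\xi_t$. Conversely, the constraints force
all mass at $(x,u)$ to follow the table. Every feasible solution therefore
arises from the policy that plays $u$ with probability proportional to
$y_t(x,u)$. The program has polynomial size, and its optimal value is the
largest probability of passing the tests. \qed

\section{Discussion}

A small controlled state and a fast-mixing input do not suffice for
efficient planning. The polynomial guarantee of variance-reduced
$Q$-learning survives under one-step minorization, but it fails for every
algorithm when the input is only known to mix in two steps. For large
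action spaces, variance reduction still attains the optimal exponent to
leading order.

Our results leave two gaps. First, for bounded $A$, we have only placed
$p^*$ between constant multiples of $h/\log(2h)$ and $h$. Second, for a
fixed table and $\beta = 0$, the exponent can be as large as
$c\min\{|\X|,H\}$, and we have no upper bound that improves when $|\X|$ is
much smaller than $H$. The lower bounds are also worst-case statements
about large input spaces that have no usable geometry. It remains to
understand which conditions, such as smoothness of the input kernel or
access to its density, bring back a polynomial rate.

\appendix

\section{Auxiliary lemmas for Theorem~\ref{ThmLower}}
\label{AppLower}

\subsection{Proof of Lemma~\ref{LemCouple}}

We may assume that $N \geq 1$. In the real experiment, generate the
bijection and the polynomials only as they are needed. Conditioning on $s$
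affects only the constant term of $\phi_{w_0,0}$. A triple is drawn in
three situations.
\begin{itemize}
\item The algorithm mentions a name that has not yet been assigned. The
  triple is then uniform among the triples that have no name.
\item The successor of $\dagger$ is a triple. It is then uniform among all
  triples.
\item The successor of a triple is a triple. Its first key is then
  inherited, and its challenge and last key are uniform.
\end{itemize}
There are at most $2N+1$ such draws, involving at most $3N+2$ keys. Call a
draw \emph{fresh} if its non-inherited keys differ from each other and from
all earlier keys. Since $n \geq 10N$, at least half of all triples remain
unnamed throughout. Given the past, each draw therefore fails to be fresh
with probability at most $cN/n$.

Condition on a draw being fresh. Its challenge is uniform, and its new keys
carry polynomials that are independent of the past. The triple has not
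appeared before, so in the last two situations it receives a uniformly
random unused name. These are the rules of the ideal experiment. The two
experiments can thus be coupled to agree until the first draw that is not
fresh, and a union bound completes the proof. \qed

\subsection{Proof of Lemma~\ref{LemSecret}}

Define the \emph{depth} of a descendant of $w_0$ to be its distance from
$w_0$, so that $w_0$ has depth zero. For each vertex $w$ of depth $t < L$,
we will choose one polynomial $\zeta_w$ and set $\zeta_{w,t} = \zeta_w$.
All other polynomials $\zeta_{w,t}$ are zero, and we put $\zeta_w = 0$ at
depth $L$.

Consider an edge $(w,\xi,w')$ on which $w$ has depth $t < L$. The only mask
that can be nonzero is $\omega_t$, and it vanishes provided that
\begin{equation}
\label{EqnConsistent}
\begin{cases}
\zeta_{w'} = \zeta_w & \text{if step $t$ does not end a round,}\\
\zeta_{w'}(0) = \zeta_w(\xi) & \text{if step $t$ ends a round.}
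\end{cases}
\end{equation}
On the edge that enters $w_0$, the masks involve $\zeta_{w_0,t}$ only for
$t \geq 1$, so they vanish. The masks on all remaining edges involve only
zero polynomials.

Call a vertex of depth $i\ell$ \emph{light} if its subtree contains fewer
than $(d+1)^{T-i}$ vertices of depth $L$, and \emph{heavy} otherwise. We
prove the following claim by downward induction on $i$: for each light
vertex $w$ of depth $i\ell$ and each $a \in \F_q$, the
conditions~\eqref{EqnConsistent} can be met throughout the subtree of $w$
with $\zeta_w(0) = a$. For $i = T$ there is nothing to prove, because every
vertex of depth $L$ is heavy.

Let $i < T$, and let $w$ be light. At most $d$ of its descendants at depth
$(i+1)\ell$ are heavy. Let $\xi_1,\ldots,\xi_k$, with $k \leq d$, be the
challenges on the edges that enter them. These challenges are nonzero, so
we may assign the polynomial
\[
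\zeta_w(X) := a \prod_{j=1}^{k} (1 - X/\xi_j) \in \mathcal{P}
\]
to $w$ and to all of its descendants of depth less than $(i+1)\ell$. It
vanishes at each $\xi_j$, so we assign zero throughout the subtrees of the
heavy descendants. For a light descendant at depth $(i+1)\ell$ that is
entered by the challenge $\xi$, apply the induction hypothesis with the
value $\zeta_w(\xi)$. This proves the claim. The vertex $w_0$ is light by
assumption, and taking $a = 1$ proves the lemma. \qed

\section{Auxiliary lemma for Theorem~\ref{ThmUpper}}
\label{AppUpper}

We prove Lemma~\ref{LemUpdate}. The argument uses three standard facts
about the sub-Gaussian norm~\cite[Chapter 2]{Ver18}.
\begin{itemize}
\item We have $\E|X| \leq \|X\|_{\psi_2}$, and $|X| \leq a$ implies that
  $\|X\|_{\psi_2} \leq 2a$.
\item We have $\E e^{t(X - \E X)} \leq \exp(ct^2\|X\|_{\psi_2}^2)$ for all
  real $t$.
\item If $\mathbb{P}(|X| \geq t) \leq 2A e^{-t^2/a^2}$ for all $t > 0$,
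  then $\|X\|_{\psi_2} \leq ca\sqrt{\log(2A)}$.
\end{itemize}
We proceed by induction on $k$. For $k = 0$, both claims hold because
$\Theta_0 = \mu_0 = 0$ and $b_0 = H$. Suppose that they hold at all depths
less than $k$.

\paragraph{Proof of claim (i):}
Fix $z'$ and $(x,u)$, and let $x' = f_{z'}(x,u)$. The $(x,u)$-entries of
$\E\,\Bhat_{z'}(\Theta_{k-1}(z'))$ and $\Bhat_{z'}(\that(z'))$ differ by at
most
\[
\gamma \big\{ b_{k-1} + \E E_{k-1}(z',x') \big\}
\leq \gamma \big\{ 1 + \kappa(1-\rho) \big\} b_{k-1}.
\]
Compare equation~\eqref{EqnMean} with the identity
$\that = \mathcal{J}\that$. Since
$1 + \kappa(1-\rho) \leq 1 + \kappa\log(1/\rho) \leq \rho^{-\kappa}$, we
obtain
\[
\|y_k(z) - \that(z)\|_\infty \leq \rho^{1-\kappa} b_{k-1} = b_k .
\]
We now use an inequality of Jin et al.~\cite{Jin24}: for real $a,y,t$ and
$\Delta \geq 0$,
\[
\big| \med\{a-\Delta,\, y,\, a+\Delta\} - t \big|
\leq \max\big\{ |y-t|,\; |a-t| - \Delta \big\}.
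\]
It is clear when $|y - a| \leq \Delta$. When $y > a + \Delta$, it follows
from $a + \Delta - t \leq y - t$ and $t - a - \Delta \leq |a-t| - \Delta$,
and the remaining case is symmetric. Applying it to each entry gives
$\|\mu_k(z) - \that(z)\|_\infty \leq \max\{b_k,\, b_{k-1} - \Delta_k\}
= b_k$.

\paragraph{Proof of claim (ii):}
Fix $(x,u)$, and consider one term $W_i$ with $1 \leq i < k$. Condition on
its input $z'$, and let $x' = f_{z'}(x,u)$. By construction,
$\|\mu_i(z') - \mu_{i-1}(z')\|_\infty \leq \Delta_i \leq \sigma_{i-1}$,
where the last step uses $\alpha \geq \rho$. Therefore
\[
|W_i(x,u)| \leq \sigma_{i-1} + E_i(z',x') + E_{i-1}(z',x').
\]
The induction hypothesis, together with $\kappa \leq 1/2$ and
$\alpha \geq 1/2$, gives
\[
\|W_i(x,u)\|_{\psi_2} \leq 3\sigma_{i-1} \leq 6\sigma_i
\leq 6 \cdot 2^{k-i}\sigma_k .
\]
This bound is uniform in $z'$, so it also holds without conditioning. For
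$i = 0$, the term $W_0(x,u)$ is a reward in $[0,1]$, and
$\sigma_0 = (1-\rho)H \geq 1$. The final bound thus holds for $i = 0$ as
well.

The differences $(Y_j - y_j)(x,u)$ are partial sums of independent centered
variables. Their sub-Gaussian variance parameters add up to at most
\[
c \sum_{i=0}^{k-1} \frac{4^{k-i}\sigma_k^2}{8^{k-i}B}
\leq \frac{c\,\sigma_k^2}{B},
\]
where $c$ does not depend on $c_1$. Apply Doob's maximal inequality to the
exponentials of these partial sums, and take a union bound over the
actions. This yields
\[
\mathbb{P}\Big[ \max_{u \in \U}\, \max_{j \leq k}
\big|(Y_j - y_j)(x,u)\big| \geq t \Big]
\leq 2A \exp\Big( -\frac{Bt^2}{c\,\sigma_k^2} \Big)
\qquad \text{for all } t > 0.
\]
The median is $1$-Lipschitz with respect to the maximum norm of its
arguments. Hence
$|\theta_j - \mu_j| \leq \max\{ |\theta_{j-1} - \mu_{j-1}|,\,
|Y_j - y_j| \}$ entrywise, and so $E_k(z,x)$ is at most the double maximum
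in the last display. We conclude that
\[
\|E_k(z,x)\|_{\psi_2} \leq c\,\sigma_k \sqrt{\frac{\log(2A)}{B}}
\leq \kappa\sigma_k ,
\]
provided that $c_1$ in equation~\eqref{EqnParams} is large enough. \qed

\end{document}
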